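# A Short Proof of the Limit Theorem for the Temporal Homogeneity Test in High-dimensional Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Zhong and Li (2016) on the null distribution of their maximum statistic for comparing $p$-dimensional means of $n$ subjects at $T$ times. For fixed $T$, the limit is obtained by removing one subject and making one Taylor expansion. Only fourth moments are needed, and the temporal dependence is arbitrary. For diverging $T$, the theorem asserts a Gumbel limit if the correlation matrix of the $T-1$ underlying statistics has bounded spectrum. We show that this matrix always has an eigenvalue of at least $(T-1)/16$, so that this part holds vacuously. The hypothesis cannot usefully be weakened, because the Gumbel limit fails for every covariance structure when $\log T=o(n)$.

## 1. Introduction

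In functional imaging and time-course genomics, a few subjects are followed over many occasions and a long vector is recorded on each occasion. The records of one subject are dependent across both coordinates and time. Let $X_{it}\in\mathbb R^p$, with mean $\mu_t$, be the record of subject $i=1,\dots,n$ at time $t=1,\dots,T$. A basic problem is to test

$$
H_0:\ \mu_1=\cdots=\mu_T\qquad\text{vs.}\qquad H_1:\ \mu_t\ne\mu_{t+1}\ \text{ for some } t. \tag{1.1}
$$

Zhong and Li (2016), hereafter ZL, form a studentized $U$-statistic for each split of the time axis and take the maximum. Their main result, Theorem 3, gives the null limit of this maximum. It rests on their Theorem 1, the asymptotic normality at one split, and their Theorem 2, the consistency of the variance estimator. We prove all three. Our statements and numbering follow the arXiv version; we have not compared it with the later journal article of Zhong, Li and Kokoszka (2021).

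Normal limits for quadratic statistics of this kind are traditionally derived from the martingale central limit theorem, as in Hall (1984), Bai and Saranadasa (1996), Chen and Qin (2010) and ZL. Xu, Zhang and Wu (2014) and Wang and Xu (2022) instead use Lindeberg replacement to reach a Gaussian quadratic form, whose limit is then studied separately. Wang and Xu already require only fourth moments. Döbler and Peccati (2019) treat general symmetric $U$-statistics by exchangeable pairs and a product formula. These methods address the normal approximation, but not the assertion of ZL for diverging $T$. In the parallel problem for covariance matrices, Santo and Zhong (2020) calibrate their test by the maximum of a Gaussian process.

The present proof differs from the earlier ones in three ways. First, one estimate for a characteristic function gives normality under $H_0$, normality under $H_1$, and joint normality over the splits. No central limit theorem is invoked, and no Gaussian comparison statistic is constructed. Second, we write the variance estimator as an average of squares, which removes the case-by-case expansion of products of eight vectors. Finally, a two-sided matrix inequality settles the case of diverging $T$ by showing that its eigenvalue hypothesis cannot be met. This replaces the tightness argument and the extreme-value lemma of ZL.

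The first step uses the method of Stein (1972) in the characteristic-function form of Tikhomirov (1980). The second uses a representation familiar from the estimation of $\operatorname{tr}(\Sigma^2)$ (see Himeno and Yamada, 2014), together with the variance count of Hoeffding (1948). We are not aware of an earlier statement of the third observation.

Section 2 states the theorems. Section 3, which is not needed for their proof, examines the case of diverging $T$ more closely. Section 4 is a brief discussion, and the Appendix contains the proofs.

## 2. Temporal Homogeneity Test

### 2.1. Model and Statistic

The data follow the factor model

$$
X_{it}=\mu_t+\Gamma_tZ_i, \tag{2.1}
$$

where $\Gamma_t$ is a $p\times m$ matrix and the $Z_i=(z_{i1},\dots,z_{im})'$ are i.i.d. with mean zero and covariance $I_m$. For a fixed constant $\Delta$, we assume that

$$
\mathrm E(z_{ik}^4)=3+\Delta,\qquad \mathrm E(z_{ik_1}^{l_1}\cdots z_{ik_q}^{l_q})=\mathrm E(z_{ik_1}^{l_1})\cdots\mathrm E(z_{ik_q}^{l_q}) \tag{2.2}
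$$

for distinct $k_1,\dots,k_q$ and $l_1+\cdots+l_q\le4$. ZL assume factorization up to order eight. Everything except $\Delta$ may depend on $n\ge4$, and limits are taken as $n\to\infty$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\langle A,B\rangle=\operatorname{tr}(A'B)$, and $\|\cdot\|_{\rm op}$ for the operator norm. For $1\le t<T$, let $h(t)=t(T-t)$ and

$$
K_{ij}=K_{ij}(t)=\sum_{r\le t<s}(X_{ir}-X_{is})'(X_{jr}-X_{js}).
$$

The statistic at split $t$ and its mean are

$$
\hat M_t=\frac{1}{h(t)n(n-1)}\sum_{i\ne j}K_{ij},\qquad M_t=\frac1{h(t)}\sum_{r\le t<s}\|\mu_r-\mu_s\|^2 .
$$

Define

$$
A_t=\sum_{r\le t<s}(\Gamma_r-\Gamma_s)'(\Gamma_r-\Gamma_s),\qquad b_t=\sum_{r\le t<s}(\Gamma_r-\Gamma_s)'(\mu_r-\mu_s).
$$

These are $A_{0t}$ and $A_{1t}'$ in ZL. As there, $A_t\neq0$ is understood. Substituting (2.1) gives

$$
K_{ij}=h(t)M_t+b_t'(Z_i+Z_j)+Z_i'A_tZ_j. \tag{2.3}
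$$

The variables $b_t'Z_i$ and $Z_i'A_tZ_j$ $(i<j)$ are centered and uncorrelated. Hence

$$
\sigma_{nt}^2:=\operatorname{Var}(\hat M_t)=\sigma_{nt,0}^2+\frac{4\|b_t\|^2}{nh^2(t)},\qquad \sigma_{nt,0}^2=\frac{2\|A_t\|^2}{n(n-1)h^2(t)} .
$$

Under $H_0$, both $M_t$ and $b_t$ vanish. The estimator $\hat\sigma_{nt,0}^2$ of ZL replaces $\|A_t\|^2$ in $\sigma^2_{nt,0}$ by

$$
\hat v_t=\frac1{P_n^4}\sum\nolimits^{*}\big(K_{ij}^2-K_{ij}K_{ik}-K_{ij}K_{kj}+K_{ij}K_{kl}\big), \tag{2.4}
$$

where $\sum^*$ runs over the $P_n^4=n(n-1)(n-2)(n-3)$ quadruples of distinct indices. This is their formula (2.6) with the sums over time carried out first. The test statistic is

$$
\hat{\mathscr M}=\max_{1\le t<T}\hat M_t/\hat\sigma_{nt,0}.
$$

### 2.2. Asymptotic Distribution of the Statistic

Our limit theorems use one further condition.

**(C1).** $\operatorname{tr}(A_t^4)=o\{\operatorname{tr}^2(A_t^2)\}$.

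ZL add a second clause under $H_1$, which we do not need. In the next two theorems, $t$ and $T$ may be fixed or may vary with $n$.

**Theorem 1.** *Under (2.1), (2.2) and (C1), $(\hat M_t-M_t)/\sigma_{nt}\xrightarrow{d}N(0,1)$.*

**Theorem 2.** *Under (2.1) and (2.2),*

$$
\hat\sigma_{nt,0}^2/\sigma_{nt,0}^2-1=O_p\big\{n^{-1/2}\operatorname{tr}^{1/2}(A_t^4)/\operatorname{tr}(A_t^2)+n^{-1}\big\}=o_p(1).
$$

For the maximum, ZL also assume weak temporal dependence. Let $\Xi_{rs}=\Gamma_r\Gamma_s'$ and $\Sigma_r=\Xi_{rr}$.

**(C2).** Uniformly in $r,s$, $\|\Xi_{rs}\|^2\asymp\phi(|r-s|)\operatorname{tr}(\Sigma_r\Sigma_s)$, where $\sum_k\phi^{1/2}(k)<\infty$.

We prove their theorem without (C2). Under $H_0$, the correlation matrix $R_n$ of $(\hat M_1,\dots,\hat M_{T-1})'$ has entries

$$
r_{n,uv}=\frac{\langle A_u,A_v\rangle}{\|A_u\|\,\|A_v\|}.
$$

For a given $T$, let $R_Z=\lim_nR_n$, whose existence is assumed as in ZL. When $T$ diverges, $R_Z$ denotes the matrix belonging to the series of length $T$, either this limit or $R_n$ itself. The proof covers both choices. Section 3 treats one further reading of the definition.

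**Theorem 3.** *Assume (2.1), (2.2), $H_0$, and (C1) for each $t$.*

*(i) If $T$ is fixed, then $\hat{\mathscr M}\xrightarrow{d}\max_{1\le t<T}\zeta_t$, where $(\zeta_1,\dots,\zeta_{T-1})'\sim N(0,R_Z)$.*

*(ii) If $T\to\infty$ and $\lambda_{\max}(R_Z)$ is bounded, then for every real $x$,*

$$
\mathrm P\big(\hat{\mathscr M}\le\sqrt{2\log T-\log\log T+x}\,\big)\to\exp\{-(2\sqrt\pi)^{-1}e^{-x/2}\}. \tag{2.5}
$$

Part (ii) is true because its two hypotheses are incompatible, as the following bound shows. It therefore does not justify the use of (2.5) as an approximation.

**Proposition 1.** *Let $a_t=\min(t,T-t)/T$. For all $n,p,T$ and $\Gamma_1,\dots,\Gamma_T$,*

$$
r_{n,uv}\ge a_ua_v\qquad\text{and}\qquad\lambda_{\max}(R_n)\ge (T-1)/16 .
$$

*The same bounds hold for $R_Z$.*

## 3. The Maximum Statistic for Diverging $T$

It is natural to ask whether (2.5) holds under some other hypothesis that can be satisfied. The next result excludes this whenever $\log T=o(n)$.

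**Proposition 2.** *Under (2.1), (2.2) and $H_0$, there is a constant $C$ depending only on $\Delta$ such that, for all $T\ge2$ and $y>0$,*

$$
\mathrm P(\hat{\mathscr M}>y)\le C\,(y^{-4}+n^{-1})\log T .
$$

*In particular, if $T\to\infty$ and $\log T=o(n)$, the left side of (2.5) tends to one for every $x$.*

In this range, the test with Gumbel critical values has size tending to zero. It is thus asymptotically valid but conservative, whatever the temporal dependence. The result accords with the theorem of Darling and Erdős (1956), by which the maximum of $T$ standardized partial sums has order $\sqrt{\log\log T}$.

The definition of $R_Z$ in ZL can also be read in another way. One may let $T=T_n\to\infty$ and take $r^\circ_{uv}=\lim_nr_{n,uv}$ with $u$ and $v$ held fixed. The resulting matrix $R^\circ=(r^\circ_{uv})_{u,v<T}$ reflects only the beginning of the series.

**Proposition 3.** *(a) Suppose that (C2) holds, that $\|\Sigma_t\|\asymp\|\Sigma_1\|$ uniformly in $t$, and that the limits $r^\circ_{uv}$ exist. Then $\lambda_{\max}(R^\circ)\to\infty$.*

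*(b) There is a Gaussian model satisfying $H_0$, (C1) and (C2) in which $\lambda_{\max}(R^\circ)\le3$ and (2.5) fails.*

The proof of Theorem 3 in ZL works with a common scale $\operatorname{tr}(\Sigma^2)$ for all times, which is the setting of (a). In that setting, part (ii) is again vacuously true with $R^\circ$ in place of $R_Z$. Without a common scale, (b) shows that the statement with $R^\circ$ is false.

## 4. Discussion

The fixed-$T$ theory rests on two facts: $\hat M_t$ is affine in each subject's data, and $\hat v_t$ is an average of squares. The large-$T$ results rest on a third: all $A_t$ with $t$ in the middle of the series are comparable to one positive semidefinite matrix. The statistics at different splits are therefore strongly correlated, even for temporally independent data.

We have not identified the correct limit law for diverging $T$. Nor have we considered the separate results of ZL on estimating change-points.

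## Appendix: Technical Details

In A.1–A.4, $C$ and the constants implied by $O(\cdot)$ depend only on $\Delta$. Sections A.1–A.3 contain the whole proof of Theorems 1–3.

Let $Y=\sum_ic_iZ_i$ with $\sum_ic_i^2=1$. By (2.2), a fourth-order joint cumulant of the coordinates of $Z_i$ equals $\Delta$ if its four indices coincide, and is zero otherwise. Cumulants add over independent summands, so the same holds for $Y$ with $\Delta\sum_ic_i^4$ in place of $\Delta$. Thus, for symmetric $B$,

$$
\operatorname{Var}(Y'BY)=2\|B\|^2+\Delta\sum_ic_i^4\sum_kB_{kk}^2\le(2+|\Delta|)\|B\|^2 .
$$

Taking $B=F'F$, where $F$ is any matrix or row vector with $m$ columns, gives

$$
\mathrm E\|FY\|^2=\|F\|^2,\qquad\operatorname{Var}(\|FY\|^2)\le C\|F'F\|^2,\qquad \mathrm E\|FY\|^4\le C\|F\|^4. \tag{A.1}
$$

### A.1. Proof of Theorem 1

For a symmetric matrix $A$ and a vector $b$, define

$$
W(A,b)=\frac1{\sqrt{n(n-1)}}\sum_{i<j}Z_i'AZ_j+\frac1{\sqrt n}\sum_ib'Z_i .
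$$

Its variance is $\nu^2=\|A\|^2/2+\|b\|^2$. We write $W(A)$ for $W(A,0)$.

**Lemma 1.** $\big|\mathrm Ee^{\mathrm iW(A,b)}-e^{-\nu^2/2}\big|\le C\big(\nu\|A\|_{\rm op}+\nu^3n^{-1/2}\big)$.

*Proof.* Put $W=W(A,b)$, $Y_i=(n-1)^{-1/2}\sum_{j\ne i}Z_j$, $U=AY_1/2+b$ and $V=AY_1+b$. Then

$$
W=n^{-1/2}\sum_iZ_i'(AY_i/2+b)\qquad\text{and}\qquad W=W_0+n^{-1/2}Z_1'V,
$$

where $W_0$, $U$ and $V$ are functions of $Z_2,\dots,Z_n$. Since $W$ is symmetric in the subjects and $\mathrm EZ_1=0$,

$$
\mathrm E\{Wf(W)\}=\sqrt n\,\mathrm E\big[Z_1'U\{f(W)-f(W_0)\}\big] \tag{A.2}
$$

for every continuous $f$ of at most cubic growth.

Applying (A.1) first to $Z_1$ and then to $Y_1$ gives

$$
\mathrm E(Z_1'U)^4+\mathrm E(Z_1'V)^4\le C\nu^4. \tag{A.3}
$$

Moreover, $U'V-\nu^2=\tfrac12(\|AY_1\|^2-\|A\|^2)+\tfrac32b'AY_1$. Hence (A.1) also gives

$$
\mathrm E|U'V-\nu^2|\le C(\|A^2\|+\|Ab\|)\le C\nu\|A\|_{\rm op}. \tag{A.4}
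$$

Let $\varphi(\theta)=\mathrm Ee^{\mathrm i\theta W}$ for $0\le\theta\le1$. Take $f(x)=e^{\mathrm i\theta x}$ in (A.2) and expand to first order about $W_0$. The Taylor remainder is at most $(Z_1'V)^2/(2n)$. By (A.3) and $\mathrm EZ_1Z_1'=I_m$,

$$
\varphi'(\theta)=\mathrm i\,\mathrm E(We^{\mathrm i\theta W})=-\theta\,\mathrm E\big(U'Ve^{\mathrm i\theta W_0}\big)+O(\nu^3n^{-1/2}).
$$

Replace $U'V$ by $\nu^2$ using (A.4), and then $W_0$ by $W$ using $\mathrm E|W-W_0|\le C\nu n^{-1/2}$. This yields

$$
|\varphi'(\theta)+\theta\nu^2\varphi(\theta)|\le C(\nu\|A\|_{\rm op}+\nu^3n^{-1/2}).
$$

The lemma follows from the identity

$$
\varphi(1)-e^{-\nu^2/2}=\int_0^1e^{-\nu^2(1-\theta^2)/2}\{\varphi'(\theta)+\theta\nu^2\varphi(\theta)\}\,d\theta.\qquad\Box
$$

Let $\rho_t=\|A_t\|_{\rm op}/\|A_t\|$. By (C1), $\rho_t^4\le\operatorname{tr}(A_t^4)/\operatorname{tr}^2(A_t^2)\to0$. Fix a real $\theta$. By (2.3), $\theta(\hat M_t-M_t)/\sigma_{nt}$ has the form $W(A,b)$, with $\nu=|\theta|$ and $A$ a scalar multiple of $A_t$. Hence $\|A\|_{\rm op}\le\sqrt2|\theta|\rho_t\to0$. Lemma 1 and Lévy's continuity theorem prove Theorem 1. $\Box$

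### A.2. Proof of Theorem 2

For symmetric $A$ and distinct $i,j,k,l$, let $Q_{ijkl}(A)=\tfrac12(Z_i-Z_k)'A(Z_j-Z_l)$. By (2.3), whatever the means,

$$
2Q_{ijkl}(A_t)=K_{ij}-K_{il}-K_{kj}+K_{kl}.
$$

The square of the right side consists of four squares, eight products with one common index and a minus sign, and four products with no common index. Since $K_{ij}=K_{ji}$, relabeling the indices turns (2.4) into

$$
\hat v_t=\frac1{P_n^4}\sum\nolimits^*Q_{ijkl}^2(A_t). \tag{A.5}
$$

Apply (A.1) to the independent vectors $(Z_i-Z_k)/\sqrt2$ and $(Z_j-Z_l)/\sqrt2$. This gives

$$
\mathrm EQ_{ijkl}^2(A)=\|A\|^2,\qquad\mathrm EQ_{ijkl}^4(A)\le C\|A\|^4. \tag{A.6}
$$

In particular, $\mathrm E\hat v_t=\|A_t\|^2$.

Given that any one of its four arguments equals $z$, the conditional mean of $Q_{ijkl}^2(A_t)$ is $(\|A_tz\|^2+\|A_t\|^2)/2$. So two terms of (A.5) with exactly one common index have covariance $\operatorname{Var}(\|A_tZ_1\|^2)/4\le C\operatorname{tr}(A_t^4)$. Such pairs form a fraction $O(n^{-1})$ of all pairs. Pairs with two or more common indices form a fraction $O(n^{-2})$, and their covariance is at most $C\|A_t\|^4$ by (A.6). All other pairs are independent. Therefore

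$$
\operatorname{Var}(\hat v_t)\le C\{n^{-1}\operatorname{tr}(A_t^4)+n^{-2}\|A_t\|^4\}.
$$

Chebyshev's inequality and $\operatorname{tr}(A_t^4)\le\|A_t\|^4$ prove Theorem 2. $\Box$

### A.3. Proof of Theorem 3 and Proposition 1

*Part (i).* Under $H_0$, $\hat M_t/\sigma_{nt,0}=\sqrt2\,W(A_t)/\|A_t\|$. For fixed $c\in\mathbb R^{T-1}$, linearity gives

$$
\sum_tc_t\hat M_t/\sigma_{nt,0}=W(A),\qquad A=\sqrt2\sum_tc_tA_t/\|A_t\| .
$$

Here $\nu^2=c'R_nc\to c'R_Zc$ and $\|A\|_{\rm op}\le\sqrt2\sum_t|c_t|\rho_t\to0$. By Lemma 1, the vector $(\hat M_t/\sigma_{nt,0})_{t<T}$ converges in distribution to $N(0,R_Z)$, whether or not $R_Z$ is singular. Theorem 2, Slutsky's lemma and the continuity of the maximum give (i).

*Proposition 1 and part (ii).* Write $A\preceq B$ if $B-A$ is positive semidefinite. Put

$$
G_r=\Gamma_r-\frac1T\sum_s\Gamma_s,\qquad G_{[t]}=\sum_{r\le t}G_r,\qquad D_{rs}=(G_r-G_s)'(G_r-G_s)\succeq0 .
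$$

Since $\sum_rG_r=0$, we have $S:=\sum_{r<s}D_{rs}=T\sum_rG_r'G_r$ and

$$
A_t=\sum_{r\le t<s}D_{rs}=(T-t)\sum_{r\le t}G_r'G_r+t\sum_{s>t}G_s'G_s+2G_{[t]}'G_{[t]}. \tag{A.7}
$$

The first expression for $A_t$ gives the upper bound, and the second the lower bound, in

$$
a_tS\preceq A_t\preceq S. \tag{A.8}
$$

Positive semidefinite matrices have nonnegative inner products. So (A.8) implies $\langle A_u,A_v\rangle\ge a_ua_v\|S\|^2$ and $\|A_t\|\le\|S\|$, and hence $r_{n,uv}\ge a_ua_v$. As $\sum_ta_t=\lfloor T^2/4\rfloor/T\ge(T-1)/4$,

$$
\lambda_{\max}(R_n)\ge\frac{\mathbf 1'R_n\mathbf 1}{T-1}\ge\frac{(\sum_ta_t)^2}{T-1}\ge\frac{T-1}{16}.
$$

For each $T$, both bounds pass to the limit in $n$. This proves Proposition 1. Thus $\lambda_{\max}(R_Z)$ cannot remain bounded as $T\to\infty$, and (ii) follows. $\Box$

### A.4. Proof of Proposition 2

We use the classical device of geometric blocks, together with the following case of Theorem 1 of Móricz (1976).

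*If $w_1\le\cdots\le w_N$ and $\mathrm E(\xi_v-\xi_u)^4\le(w_v-w_u)^2$ for all $u\le v$, then $\mathrm E\max_t(\xi_t-\xi_1)^4\le C_0(w_N-w_1)^2$ for an absolute constant $C_0$.*

By reversing time, it suffices to bound the maximum over $t\le T/2$.

First, we bound the fourth moment of $W=W(A)$, which is finite by (A.1). Take $f(x)=x^3$ in (A.2). We have $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$, and $\mathrm EW_0^4\le\mathrm EW^4$ because $W_0=\mathrm E(W\mid Z_2,\dots,Z_n)$. Hölder's inequality and (A.3) give $\mathrm EW^4\le C\|A\|^2(\mathrm EW^4)^{1/2}$. Together with (A.6), this shows that

$$
\mathrm EL^4(A)\le C\|A\|^4\quad\text{for both linear maps } L=W \text{ and } L=Q_{1234}. \tag{A.9}
$$

Next, we control the increments of $A_t$. Let $B_t=\sum_{r\le t}\sum_{s=1}^TD_{rs}$ and $w_t=\|B_t\|^2$. The matrices

$$
B_t-A_t=\sum_{r,s\le t}D_{rs}\qquad\text{and}\qquad B_t+A_t=2\sum_{r\le t}\sum_{s>r}D_{rs}
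$$

both increase with $t$ in the order $\preceq$. Their increments therefore have a nonnegative inner product, which is the first inequality in

$$
\|A_v-A_u\|^2\le\|B_v-B_u\|^2\le w_v-w_u\qquad(u\le v). \tag{A.10}
$$

The second holds because $\langle B_u,B_v-B_u\rangle\ge0$. For $t\le T/2$, (A.7) gives

$$
B_t-A_t=2t\sum_{r\le t}G_r'G_r-2G_{[t]}'G_{[t]}\preceq2A_t,
$$

so $w_t\le9\|A_t\|^2$. Also $B_1=A_1\succeq S/T$ and $B_t\preceq2S$, so $1\le w_t/w_1\le4T^2$.

Now split $\{t\le T/2\}$ into the intervals on which $(1+\epsilon)^k\le w_t/w_1<(1+\epsilon)^{k+1}$, for $k=0,1,\dots$. Let $J$ be a nonempty such interval and $u$ its first element. By (A.9), (A.10) and Móricz's inequality, for both choices of $L$,

$$
\mathrm E\max_{t\in J}\{L(A_t)-L(A_u)\}^4\le C\epsilon^2w_u^2\le\|A_u\|^4/16, \tag{A.11}
$$

once $\epsilon$ is fixed small enough in terms of $\Delta$. There are then at most $C\log T$ nonempty intervals.

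Finally, we bound the studentized statistic on $J$. Put $\eta_{ijkl}=\min_{t\in J}|Q_{ijkl}(A_t)|$. By (A.6), (A.11) and the triangle inequality in $L^2$,

$$
\mathrm E\eta_{ijkl}^2\ge\|A_u\|^2/4,\qquad\mathrm E\eta_{ijkl}^4\le C\|A_u\|^4 .
$$

By (A.5), the average of $\eta_{ijkl}^2$ over all quadruples is a lower bound for $\min_{t\in J}\hat v_t$. Its variance is at most $C\|A_u\|^4/n$, since only a fraction $O(n^{-1})$ of the pairs of quadruples overlap. Hence $\min_{t\in J}\hat v_t\ge\|A_u\|^2/8$ except with probability at most $C/n$. When this bound holds,

$$
\frac{\hat M_t}{\hat\sigma_{nt,0}}=\frac{\sqrt2\,W(A_t)}{\hat v_t^{1/2}}\le\frac{4|W(A_t)|}{\|A_u\|}\qquad(t\in J).
$$

By (A.9), (A.11) and Markov's inequality, the maximum of the right side over $J$ exceeds $y$ with probability at most $Cy^{-4}$. Summing over the intervals proves the stated inequality. At $y^2=2\log T-\log\log T+x$, the bound is of order $1/\log T+(\log T)/n$, which gives the last assertion. $\Box$

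### A.5. Proof of Proposition 3

*Part (a).* Constants may now depend on those in the hypotheses. Rescale so that $\|\Sigma_1\|=1$. Since $\operatorname{tr}(\Sigma_r\Sigma_s)\le\|\Sigma_r\|\|\Sigma_s\|$, (C2) gives $\max_r\sum_s\|\Xi_{rs}\|\le C$. Put $N_t=\sum_{r\le t}\Gamma_r'\Gamma_r$, $\Gamma_-=\sum_{r\le t}\Gamma_r$ and $\Gamma_+=\sum_{s>t}\Gamma_s$. Then

$$
\|N_t\|^2=\sum_{r,s\le t}\|\Xi_{rs}\|^2\asymp t,\qquad\|\Gamma_-'\Gamma_+\|^2\le\|\Gamma_-\Gamma_-'\|\,\|\Gamma_+\Gamma_+'\|\le CtT .
$$

Because $A_t=(T-2t)N_t+tN_T-\Gamma_-'\Gamma_+-\Gamma_+'\Gamma_-$, it follows that $\|A_t/T-N_t\|\to0$ for fixed $t$.

For $u\le v$ we have $\langle N_u,N_v\rangle\ge\|N_u\|^2$, so $r^\circ_{uv}\ge c\sqrt{u/v}$ for a constant $c>0$. The principal submatrix of $R^\circ$ on $k<u,v\le2k$ therefore has an eigenvalue of at least $ck/\sqrt2$. Since $k$ is arbitrary, (a) follows.

*Part (b).* Let $p=T=n$ and $X_{it}=\gamma_t\varepsilon_{it}$, where the $\varepsilon_{it}$ are independent $N(0,I_p)$ vectors and $\gamma_t^2=\min(2^t,T^{1/4})$. Condition (C2) holds with $\phi(0)=1$ and $\phi(k)=0$ for $k\ge1$. With $e_r$ the coordinate vectors of $\mathbb R^T$,

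$$
A_t=\Lambda_t\otimes I_p,\qquad\Lambda_t=\sum_{r\le t<s}(\gamma_re_r-\gamma_se_s)(\gamma_re_r-\gamma_se_s)' .
$$

Thus $\operatorname{tr}(A_t^4)/\operatorname{tr}^2(A_t^2)\le1/p$, and (C1) holds.

Fix $t$. The first $t$ diagonal entries of $\Lambda_t$ are $(T-t)\gamma_r^2$. There are $O(T)$ other nonzero entries, each of size $O(T^{1/4})$. Hence

$$
\|\Lambda_t/T-\operatorname{diag}(2,4,\dots,2^t,0,\dots,0)\|\to0,
$$

and for $u\le v$,

$$
r^\circ_{uv}=\{(4^u-1)/(4^v-1)\}^{1/2}\le2^{u-v}.
$$

The entries of $R^\circ$ are nonnegative and each row sum is at most $3$, so $\lambda_{\max}(R^\circ)\le3$. Since $\log T=o(n)$, Proposition 2 shows that (2.5) fails. $\Box$
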